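\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}

\title{On a sharp criterion for consistency of Bayesian estimators in Markov models without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Doob's consistency theorem is extended to Markov chains on a general state space, which may be null recurrent or transient. The prior is arbitrary. It suffices that a certain divergence between two parameter values, accumulated along the trajectory, exceeds the sum of their description lengths. For an $\alpha$-H\"older model with a $d$-dimensional parameter the threshold is $(d/\alpha)\log n$. The constant cannot be lowered, and the divergence is the largest symmetric $f$-divergence for which such a theorem holds.
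\end{abstract}

\section{Introduction}

Many Markov models with unknown parameters, such as models of wear or of growth, have no stationary regime. A trajectory then keeps moving to new states, and information about the parameter may arrive very slowly. This paper asks how much information is needed to guarantee that the Bayesian estimator converges to the parameter almost surely, whatever the prior.

For i.i.d.\ observations Doob \cite{Doob} showed that measurability and identifiability are enough. A version for stationary models is given in \cite{LPW}. Nurieva and Veretennikov \cite{NV} obtained the result for countable ergodic Markov chains by recovering the parameter from a law of large numbers. Consistency at a fixed parameter value for dependent data has been studied under prior mass conditions combined with testing or ergodic assumptions, see \cite{DOR,GvdV,Shalizi}. Without ergodicity there are results for stochastic regression, see \cite{LaiWei} for least squares and \cite{Hu} for Bayesian estimators; a comparison of the information with a logarithm already appears in \cite{LaiWei}. Sharp transitions for the recovery of particular classes of signals in Gaussian noise were found in \cite{LPP}.

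For general processes, the criteria of \cite{KLS} decide whether two laws are singular, and they were applied to Bayesian estimation in \cite{Yashin}. For an uncountable family, however, pairwise singularity does not imply that the parameter can be recovered \cite{MPW}. Choi and Ramamoorthi \cite[section 7.2]{CR} show that Doob's conclusion is equivalent to a uniform form of singularity, and point to the passage from pairwise to uniform singularity as the difficulty. The papers \cite{NV} and \cite{CR} are the closest to the present one.

We give a quantitative pairwise condition under which this passage is possible (theorem \ref{main}). It holds automatically for identifiable irreducible recurrent countable chains, so it covers the theorem of \cite{NV}; see remark \ref{remNV}. It also applies to transient chains and to infinite-dimensional parameters. The condition involves a divergence $K$ which lies between the squared Hellinger distance and twice that quantity. Theorem \ref{sharp} describes all $f$-divergences that may be used in its place: they are exactly those whose symmetrisation does not exceed $K$. To the best of our knowledge both theorems are new.

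Several tools are borrowed. Description lengths are used as in Barron and Cover \cite{BC}. Bounded substitutes for the log-likelihood ratio are familiar from robust estimation \cite{BBS}. The comparison of two independent samples from the posterior is standard in the statistical physics of inference \cite{ZK}. The counterexamples are variants of multiplicative cascades and chaos \cite{Kahane,KP}, and are treated by a truncated second moment argument as in \cite{Ber}.

Section 2 gives the setting and section 3 the statements. Section 4 contains the lemmata, and sections 5 and 6 the proofs of the two theorems.

\section{The setting}

Let the state space $\X$ and the parametric space $\Theta$ be Borel subsets of Polish spaces. Under $\PP^\theta$ the process $X=(X_t)_{t\ge0}$ is a homogeneous Markov chain with transition kernel $P^\theta(x,dy)$, Borel in $(\theta,x)$. Its initial distribution is arbitrary and Borel in $\theta$. Given a prior $\mathbb Q$, put
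\[
\PP(d\theta,d\omega)=\mathbb Q(d\theta)\,\PP^\theta(d\omega),\qquad \omega=(x_0,x_1,\dots)\in\X^\infty ,
\]
and $\F_n=\sigma(X_0,\dots,X_n)$. Inhomogeneous and non-Markov processes are included, since the whole past may be taken as the state.

We write $p(g)=\int g\,dp$. Inside an integral, finite measures are identified with their densities with respect to any measure dominating all of them. Define a symmetric function $\kappa$ on $[0,\infty)^2$ by
\[
\kappa(a,b)=\kappa(b,a)=b-a-a\log(b/a)\quad(0<a\le b),\qquad \kappa(0,b)=b,
\]
and for finite measures $p,q$ let
\[
K(p,q)=\int\kappa(p,q),\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
Thus $K$ integrates the smaller of the two Kullback--Leibler integrands $p\log(p/q)-p+q$ and $q\log(q/p)-q+p$. By lemma \ref{lemK} below, $h^2\le K\le2h^2$.

A \emph{forecast} is a sequence $q=(q_t)_{t\ge0}$ of Borel probability kernels $q_t(x_0,\dots,x_t;dy)$.

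\begin{definition}
A \emph{scheme} consists of a Borel set $A\subset\X$, countably many forecasts $q^k$, $k\ge1$, and \emph{lengths} $L_k\in[0,\infty)$ with $\sum_ke^{-L_k}<\infty$.
\end{definition}

Given a scheme and a trajectory $\omega$, put
\begin{align*}
K_n^A(\theta,\theta')&=\sum_{t<n}1(x_t\in A)\,K\big(P^\theta(x_t,\cdot),P^{\theta'}(x_t,\cdot)\big),\\
H_n^A(\theta,k)&=\sum_{t<n}1(x_t\in A)\,h^2\big(P^\theta(x_t,\cdot),q^k_t(x_0,\dots,x_t;\cdot)\big).
\end{align*}
The superscript is omitted when $A=\X$.

\begin{definition}\label{sep}
A scheme \emph{separates} $\theta$ and $\theta'$ along $\omega$ if there are sequences $n_j,k_j,l_j$ such that $K^A_{n_j}(\theta,\theta')\to\infty$ and
\begin{equation}\label{eqsep}
\frac{H^A_{n_j}(\theta,k_j)+H^A_{n_j}(\theta',l_j)}{K^A_{n_j}(\theta,\theta')}\to0,
\qquad
\limsup_{j\to\infty}\frac{L_{k_j}+L_{l_j}}{K^A_{n_j}(\theta,\theta')}<1 .
\end{equation}
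\end{definition}

The sequences may depend on $\theta$, $\theta'$ and $\omega$ in any way. No uniformity is required.

\section{Main result}

\begin{Theorem}\label{main}
Suppose that there are a countable family of schemes and a Borel set $G\subset\Theta\times\X^\infty$ such that:
\begin{enumerate}
\item $\PP(G)=1$;
\item if $(\theta,\omega)\in G$, $(\theta',\omega)\in G$ and $\theta\ne\theta'$, then one of the schemes separates $\theta$ and $\theta'$ along $\omega$.
\end{enumerate}
Then for every $\mathbb Q$-integrable function $g$,
\begin{equation}\label{cons}
\EE(g(\theta)\mid\F_n)\to g(\theta),\quad n\to\infty,\qquad\PP\text{-a.s.\ and in }L^1 .
\end{equation}
In particular, the posterior converges weakly to the point mass at $\theta$ almost surely. If $\Theta\subset\mathbb R^d$ and $\EE|\theta|<\infty$, then $\hat\theta_n=\EE(\theta\mid\F_n)\to\theta$ almost surely.
\end{Theorem}

In the two corollaries the schemes are eliminated from the statement. The words ``almost surely, for every $\theta'\ne\theta$'' mean that the exceptional set of pairs $(\theta,\omega)$ does not depend on $\theta'$. The first corollary, like \cite{NV}, assumes only measurability in $\theta$.

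\begin{Corollary}\label{corC}
Let $\X$ be countable. Let $N_n(i)$ be the number of visits to $i$ before time $n$, and $R_n$ the number of states with $N_n(i)>0$. Each of the following conditions implies \eqref{cons}.
\begin{enumerate}
\item Almost surely, for every $\theta'\ne\theta$, some state $i$ with $P^\theta(i,\cdot)\ne P^{\theta'}(i,\cdot)$ is visited infinitely often.
\item There is $D\ge2$ such that each row $P^\theta(i,\cdot)$ is carried by a set $S_i$ of $D$ states not depending on $\theta$. Almost surely, for every $\theta'\ne\theta$, along some sequence of times $n$,
\[
\frac{R_n}{K_n(\theta,\theta')}\to0,\qquad
\limsup\frac{(D-1)\sum_{i:\,N_n(i)>0}\log N_n(i)}{K_n(\theta,\theta')}<1 .
\]
\end{enumerate}
\end{Corollary}

\begin{Corollary}\label{corH}
Let $\Theta\subset\mathbb R^d$ be a countable union of bounded sets $\Theta_i$. Suppose that for some $\alpha\in(0,1]$ and some function $w\ge0$,
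\[
h^2\big(P^\theta(x,\cdot),P^{\theta'}(x,\cdot)\big)\le C_i\,w(x)\,|\theta-\theta'|^{2\alpha},\qquad x\in\X,\quad\theta,\theta'\in\Theta_i .
\]
Put $W_n=\sum_{t<n}w(X_t)$. Then \eqref{cons} holds if almost surely $W_n\to\infty$ and, for every $\theta'\ne\theta$,
\begin{equation}\label{thr}
\limsup_{n\to\infty}\frac{K_n(\theta,\theta')}{\log W_n}>\frac d\alpha .
\end{equation}
\end{Corollary}

We turn to optimality. Let $f:[0,\infty)^2\to[0,\infty]$ be Borel, with $f(a,a)=0$ and $f(ca,cb)=cf(a,b)$ for $c>0$. Every $f$-divergence has the form $\int f(p,q)$ with such a function; convexity will not be needed. Put
\[
D_n^f(\theta,\theta')=\sum_{t<n}\int f\big(P^\theta(X_t,\cdot),P^{\theta'}(X_t,\cdot)\big).
\]

\begin{Theorem}\label{sharp}
Fix $d\ge1$, $\alpha\in(0,1]$ and $f$. Consider the Bayesian models with $\Theta=(0,1)^d$ such that
\begin{equation}\label{hold}
\sup_xh^2\big(P^\theta(x,\cdot),P^{\theta'}(x,\cdot)\big)\le C|\theta-\theta'|^{2\alpha}
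\end{equation}
for some constant $C$, and such that almost surely, for every $\theta'\ne\theta$,
\begin{equation}\label{thrf}
\liminf_{n\to\infty}\frac{D_n^f(\theta,\theta')}{\log n}>\frac d\alpha .
\end{equation}
\begin{enumerate}
\item If $f(a,b)+f(b,a)\le2\kappa(a,b)$ for all $a,b$, then \eqref{cons} holds in all these models.
\item If this inequality fails at some point, then one of these models, with a countable state space and the uniform prior, satisfies $\PP(T(X)=\theta)=0$ for every Borel map $T$. In that model every sequence of estimators converges to $\theta$ with probability zero.
\end{enumerate}
\end{Theorem}

Taking $f=(1+\varepsilon)\kappa$ shows that $d/\alpha$ in \eqref{thr} cannot be decreased. By the proof of corollary \ref{corH}, the constant $1$ in \eqref{eqsep} cannot be increased either. The divergence $ch^2$ is admissible exactly when $c\le1$, and no positive multiple of the Kullback--Leibler divergence is admissible. Since $\kappa(a,b)\sim2(\sqrt a-\sqrt b)^2$ as $a/b\to1$, the best Hellinger criterion loses a factor of two when the likelihood ratios of single transitions are close to one.

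\begin{example}\label{ex}
Let $\theta$ be uniform on $(0,1)$ and let $X_t=(t,Y_t)$, where $Y_0=0$,
\[
Y_t=a\,t^{-1/2}(\cos t\theta,\sin t\theta)+\zeta_t,\qquad t\ge1,
\]
and the $\zeta_t$ are independent standard normal vectors in $\mathbb R^2$. Corollary \ref{corH} gives consistency for $a^2>2$, and for $a^2<2$ no estimator is consistent; both claims are checked in section 6. So the general criterion finds the exact transition, which here is the classical critical point of Gaussian multiplicative chaos \cite{Kahane}. With $h^2$ in place of $K$ it would require $a^2>4$.
\end{example}

\begin{remark}\label{remNV}
Part 1 of corollary \ref{corC} applies to every family of distinct irreducible recurrent matrices, including periodic and null recurrent ones. This case can also be obtained by Doob's original argument.

It contains \cite[Theorem 4]{NV} in the following sense. The chains there have unique invariant laws $\mu^\theta$, and the proof uses that the pair laws $\mu^\theta(i)P^\theta(i,j)$ differ for different $\theta$. By the assumed law of large numbers, each state in the support of $\mu^\theta$ is visited infinitely often $\PP^\theta$-a.s. If $P^{\theta'}$ agreed with $P^\theta$ at all these states, then $\mu^\theta$ would be invariant for $P^{\theta'}$, and the pair laws would coincide. So part 1 applies.

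For irreducible chains, distinct matrices do have distinct pair laws. For reducible chains this has to be added to the hypotheses of \cite{NV}. Indeed, on $\{0,1\}$, with $0$ absorbing and $P^\theta(1,0)=\theta\in(0,1)$, the whole trajectory reveals only one geometric random variable.
\end{remark}

\begin{remark}
As in \cite{Doob,NV}, in the classical setting \eqref{cons} gives convergence $\PP^\theta$-a.s.\ for $\mathbb Q$-almost every $\theta$. No absolute continuity between the transition kernels is assumed. Theorem \ref{sharp} asserts optimality over a class of models; an individual model may be consistent below the threshold. The case of equality in \eqref{thr} is not decided here.
\end{remark}

\section{Auxiliary results}

\begin{Lemma}\label{lemK}
For finite measures, $h^2\le K\le2h^2$ and
\[
\big|\sqrt{K(p,p')}-\sqrt{K(q,q')}\big|\le2h(p,q)+2h(p',q').
\]
\end{Lemma}

\begin{proof}
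Let $k(x,y)=\kappa(x^2,y^2)$. For $0<x<y$,
\[
\partial_yk=2(y-x)(1+x/y)\in[2(y-x),4(y-x)],\qquad|\partial_xk|=4x\log(y/x)\le4(y-x).
\]
Integrating the first relation gives $(y-x)^2\le k\le2(y-x)^2$, which proves the first claim. It also follows that both partial derivatives of $\sqrt k$ are at most $2$ in absolute value. By symmetry and continuity, $\sqrt k$ is $2$-Lipschitz in each variable on $[0,\infty)^2$. Minkowski's inequality gives the second claim.
\end{proof}

Define the increasing function
\[
\psi(r)=\log r\quad(0<r\le1),\qquad\psi(r)=1-1/r\quad(1\le r\le\infty).
\]
It satisfies $\psi(r)\le\log r$ and is $1$-Lipschitz as a function of $\log r$. The sharp constant comes from the next inequality.

\begin{Lemma}\label{key}
For all $r,s\in(0,\infty)$,
\[
\kappa(r,s)\le r\psi(r)+s\psi(s)+1-e^{\psi(r)+\psi(s)} .
\]
\end{Lemma}

\begin{proof}
Let $\Delta(r,s)$ be the right side minus the left side, and assume $r\le s$. First take $s=r$. If $r=e^{-x}\le1$, then $\Delta(r,r)=2r(\sinh x-x)\ge0$. If $r\ge1$ and $x=1-1/r$, then $\Delta(r,r)=\frac{1+x}{1-x}-e^{2x}\ge0$.

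For $r\le s\le1$,
\[
\Delta(r,s)=(s\log s-s+1)+r(\log s-s+1).
\]
This is nonincreasing in $r$, so $\Delta(r,s)\ge\Delta(s,s)\ge0$.

For $s>\max(r,1)$ we have $\partial_s\Delta=r/s-e^{\psi(r)+\psi(s)}/s^2\ge0$, because $\psi\le\log$. Hence $\Delta(r,s)\ge\Delta(r,\max(r,1))\ge0$ by the previous cases.
\end{proof}

Fix a probability measure $m$ and $\delta\in(0,1/4]$, and put $B=1+\log(1/\delta)>2$. For a probability measure $p$ define the \emph{score}
\[
a[p]=\psi\big(\max(\delta,p/m)\big)\in[\log\delta,1].
\]
The ratio $p/m\in[0,\infty]$ is defined $(p+m)$-a.e.; in particular $a[p]=1$ where $p>0=m$. Any Borel version with values in $[\log\delta,1]$ may be used, and we take $a[m]\equiv0$.

\begin{Lemma}\label{score}
Let $p,p',q,q',m$ be probability measures.
\begin{enumerate}
\item $p\big((a[p]-a[q])^2\big)\le4B^2h^2(p,q)$. In particular, $p(a[p]^2)\le4B^2h^2(p,m)$.
\item For every $\eta>0$ there are $\delta$ and $C$, depending only on $\eta$, such that
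\begin{align*}
K(p,p')\le{}&p(a[q])+p'(a[q'])+1-m\big(e^{a[q]+a[q']}\big)\\
&+\eta\big(h^2(p,m)+h^2(p',m)\big)+C\big(h^2(p,q)+h^2(p',q')\big).
\end{align*}
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Where $q<p/4$ we have $p\le4(\sqrt p-\sqrt q)^2$ and $|a[p]-a[q]|\le B$. Where $q\ge p/4>0$,
\[
|a[p]-a[q]|\le|\log p-\log q|\le4|\sqrt p-\sqrt q|/\sqrt p .
\]
Since $16\le4B^2$, the first bound follows. The second is the case $q=m$.

2. Write $a=a[q]$, $a'=a[q']$ and
\[
u=h(p,m)+h(p',m),\qquad v=h(p,q)+h(p',q'),
\]
so that $h(q,m)+h(q',m)\le u+v$. Introduce the finite measures $\bar q=\max(q,\delta m)$ and $\bar q'=\max(q',\delta m)$. Where $q<\delta m$,
\[
(\sqrt{\bar q}-\sqrt q)^2\le\delta m\le4\delta(\sqrt m-\sqrt q)^2 .
\]
Thus $h(q,\bar q)\le2\sqrt\delta\,h(q,m)$, and likewise for $q'$. Hence
\[
h(p,\bar q)+h(p',\bar q')\le v+2\sqrt\delta(u+v)\le2v+2\sqrt\delta\,u .
\]
Using lemma \ref{lemK}, the bound $\sqrt{K(p,p')}\le\sqrt2\,u$ and the inequality $x^2-y^2\le2x(x-y)$, we get
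\begin{equation}\label{s1}
K(p,p')\le K(\bar q,\bar q')+12uv+12\sqrt\delta\,u^2 .
\end{equation}

Where $m>0$, apply lemma \ref{key} with $r=\bar q/m$, $s=\bar q'/m$ and multiply by $m$. Where $m=0$, use $\kappa(\bar q,\bar q')\le\bar q+\bar q'=\bar qa+\bar q'a'$. Also $\bar q(a)\le q(a)$, since $a<0$ wherever $\bar q>q$, and likewise for $q'$. Integration gives
\begin{equation}\label{s2}
K(\bar q,\bar q')\le q(a)+q'(a')+1-m(e^{a+a'}).
\end{equation}

Finally, $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$. By the Cauchy--Schwarz inequality and part 1,
\[
q(a)-p(a)\le4B\,h(q,m)h(p,q)+Bh^2(p,q).
\]
Adding the same bound for the primed measures gives
\begin{equation}\label{s3}
q(a)+q'(a')\le p(a)+p'(a')+4Buv+5Bv^2 .
\end{equation}
The total error in \eqref{s1}--\eqref{s3} is $12\sqrt\delta\,u^2+(12+4B)uv+5Bv^2$. If $12\sqrt\delta\le\eta/4$, it is at most $\eta u^2/2+C'v^2$ for a constant $C'$. This proves the claim.
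\end{proof}

The next lemma is a standard supermartingale bound.

\begin{Lemma}\label{mart}
Let $X$ be adapted to a filtration $(\mathcal G_t)$, and let $p_t$ be the conditional law of $X_{t+1}$ given $\mathcal G_t$. For $k$ in a countable set, let $g_t^k(y)$ be $\mathcal G_t\otimes\mathcal B(\X)$-measurable with $|g_t^k|\le b$. Let $\sum_ke^{-L_k}<\infty$ and $\lambda>0$. Then there is a finite random variable $Z$ such that almost surely, for all $n$ and $k$,
\begin{align}
\sum_{t<n}\big[g_t^k(X_{t+1})+1-p_t(e^{g_t^k})\big]&\le L_k+Z,\label{m1}\\
\sum_{t<n}\big[p_t(g_t^k)-g_t^k(X_{t+1})\big]&\le\lambda e^{\lambda b}\sum_{t<n}p_t\big((g_t^k)^2\big)+L_k/\lambda+Z.\label{m2}
\end{align}
\end{Lemma}

\begin{proof}
Let $M_n^k$ be the exponential of the left side of \eqref{m1}. Since $xe^{1-x}\le1$, it is a positive supermartingale. So is $\sum_ke^{-L_k}M_n^k$, which is therefore almost surely bounded in $n$. This gives \eqref{m1}. For \eqref{m2}, apply \eqref{m1} to $-\lambda g_t^k$ and use $e^{-\lambda g}\le1-\lambda g+\lambda^2e^{\lambda b}g^2$.
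\end{proof}

The last lemma is needed only for the negative results.

\begin{Lemma}\label{neg}
Let $\theta$ be uniform on $(0,1)^d$. Given $\theta$, let $Y_1,Y_2,\dots$ be independent, with jointly Borel densities $\ell_t(\theta,y)$ with respect to probability measures $\pi_t$. Let $s,\beta,b>0$ with $\beta b<d$, and put $\tau=\tau(\theta,\theta')=\lceil|\theta-\theta'|_\infty^{-b}\rceil$. Suppose that for some $C\ge1$, all $n\ge1$ and all $\theta\ne\theta'$,
\begin{equation}\label{n1}
\prod_{t\le n}\pi_t\big(\ell_t(\theta,\cdot)^{1+s}\big)\le Cn^{s\beta},\qquad
\prod_{\tau<t\le n}\pi_t\big(\ell_t(\theta,\cdot)\ell_t(\theta',\cdot)\big)\le C .
\end{equation}
Then $\PP(T(Y)=\theta)=0$ for every Borel map $T$.
\end{Lemma}

\begin{proof}
Let $\PP_0=\bigotimes_t\pi_t$ and $\Lambda_n(\theta)=\prod_{t\le n}\ell_t(\theta,Y_t)$. For $J>0$ put
\[
E_n(\theta)=\{\Lambda_j(\theta)\le Jj^\beta,\ 1\le j\le n\},\qquad E=\bigcap_nE_n(\theta).
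\]
Under $\PP^\theta$, the process $\Lambda_n(\theta)^s$ divided by the first product in \eqref{n1} is a nonnegative martingale with mean one. The maximal inequality gives $\PP(E)\ge1-CJ^{-s}$.

For a Borel set $S\subset(0,1)^d$ let $U_n=\int_S\Lambda_n(\theta)1_{E_n(\theta)}\,d\theta$. On $E_n(\theta)$ the product of the first $\min(\tau,n)$ factors of $\Lambda_n(\theta)$ is at most $J\tau^\beta$. By independence and the second bound in \eqref{n1},
\[
\EE_0\big[\Lambda_n(\theta)\Lambda_n(\theta')1_{E_n(\theta)}\big]\le CJ\tau^\beta,
\qquad\text{so}\qquad
\EE_0U_n^2\le V(S):=CJ\iint_{S\times S}\tau^\beta\,d\theta\,d\theta' .
\]
The function $\tau^\beta$ is integrable because $\beta b<d$. If a set $F$ depends only on the first $n$ coordinates, then $\PP(\theta\in S,Y\in F,E)\le\EE_0(U_n1_F)$, and hence
\[
\PP(\theta\in S,\ Y\in F,\ E)\le\big(V(S)\,\PP_0(F)\big)^{1/2}.
\]
By the monotone class theorem this holds for all Borel $F$. Partition $(0,1)^d$ into cubes $S_i$. Then
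\[
\PP(T(Y)=\theta,\ E)\le\sum_i\big(V(S_i)\,\PP_0(T\in S_i)\big)^{1/2}\le\Big(\sum_iV(S_i)\Big)^{1/2}.
\]
The right side tends to zero with the mesh of the partition. It remains to let $J\to\infty$.
\end{proof}

\section{Proof of theorem \ref{main} and its corollaries}

\begin{proof}[Proof of theorem \ref{main}]
Extend the probability space by a random element $\theta'$ such that $\theta$ and $\theta'$ are conditionally independent and identically distributed given the whole trajectory $X$. Both $(\theta,X)$ and $(\theta',X)$ have the law $\PP$. We show that almost surely no scheme of the family separates $\theta$ and $\theta'$ along $X$.

Fix a scheme and $\eta\in(0,1/2)$, and take $\delta$ from part 2 of lemma \ref{score}. Let $m_t$ be the conditional law of $X_{t+1}$ given $\F_t$ under $\PP$, that is, the Bayesian forecast. Add it to the scheme as $q^0$, with $L_0=0$. Put $p_t=P^\theta(X_t,\cdot)$ and $p_t'=P^{\theta'}(X_t,\cdot)$. Form the scores
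\[
a_t^k=a[q_t^k],\qquad a_t^*=a[p_t]
\]
relative to $m=m_t$, with $a_t^0=0$. Densities of kernels on a standard Borel space have jointly measurable versions. So we may take $a_t^k(y)$ Borel in $(X_0,\dots,X_t,y)$, and $a_t^*(y)$ Borel in $(\theta,X_0,\dots,X_t,y)$.

Below, $\sum'$ denotes the sum over $t<n$ with $X_t\in A$, and $S_n^k=\sum'a_t^k(X_{t+1})$. The letter $C$ denotes constants depending only on $\eta$, and $Z$ denotes finite random variables not depending on $n,k,l$. Each inequality holds almost surely for all $n,k,l\ge0$ simultaneously.

\medskip\noindent
\emph{Step 1: the filtration of the observations.} Apply \eqref{m1} with the filtration $(\F_t)$, for which the conditional laws are $m_t$. Use the functions $1(X_t\in A)(a_t^k+a_t^l)$ and the lengths $L_k+L_l$. This gives
\begin{equation}\label{p1}
S_n^k+S_n^l+{\sum}'\big[1-m_t(e^{a_t^k+a_t^l})\big]\le L_k+L_l+Z .
\end{equation}

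\medskip\noindent
\emph{Step 2: the filtration enlarged by $\theta$.} For $\mathcal G_t=\sigma(\theta)\vee\F_t$ the conditional laws are $p_t$. Apply \eqref{m2} to the single sequence $1(X_t\in A)a_t^*$, with $\lambda$ so small that $4B^2\lambda e^{\lambda B}\le\eta$. By part 1 of lemma \ref{score},
\[
{\sum}'\big[p_t(a_t^*)-a_t^*(X_{t+1})\big]\le\eta H_n^A(\theta,0)+Z .
\]
Next apply \eqref{m2} to the sequences $1(X_t\in A)(a_t^k-a_t^*)$, with $\lambda=1/\eta$. By the same part of lemma \ref{score},
\[
{\sum}'\big[p_t(a_t^k-a_t^*)-(a_t^k-a_t^*)(X_{t+1})\big]\le\eta L_k+CH_n^A(\theta,k)+Z .
\]
Adding the two bounds, we obtain
\begin{equation}\label{p2}
{\sum}'p_t(a_t^k)\le S_n^k+\eta L_k+\eta H_n^A(\theta,0)+CH_n^A(\theta,k)+Z .
\end{equation}
This is an almost sure property of the pair $(\theta,X)$. Since $(\theta',X)$ has the same law, \eqref{p2} also holds with $\theta',p_t'$ in place of $\theta,p_t$. No martingale property in a filtration containing both $\theta$ and $\theta'$ is needed.

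\medskip\noindent
\emph{Step 3: the distance to the Bayesian forecast.} Apply part 2 of lemma \ref{score} with $p=p_t$, $q=q_t^k$ and $p'=q'=m=m_t$, and sum. Using $h^2\le K$, then \eqref{p2}, and then \eqref{p1} with $l=0$, we get
\[
H_n^A(\theta,0)\le(1+\eta)L_k+2\eta H_n^A(\theta,0)+CH_n^A(\theta,k)+Z .
\]
Since $H_n^A(\theta,0)\le2n$ is finite, it follows that
\begin{equation}\label{p3}
H_n^A(\theta,0)\le\frac{1+\eta}{1-2\eta}L_k+CH_n^A(\theta,k)+Z .
\end{equation}
The same holds for $\theta'$.

\medskip\noindent
\emph{Step 4: the distance between the two samples.} Apply part 2 of lemma \ref{score} with $p=p_t$, $p'=p_t'$, $q=q_t^k$, $q'=q_t^l$ and $m=m_t$, and sum. By \eqref{p2} for both samples and by \eqref{p1},
\begin{align*}
K_n^A(\theta,\theta')\le{}&(1+\eta)(L_k+L_l)+2\eta\big(H_n^A(\theta,0)+H_n^A(\theta',0)\big)\\
&+C\big(H_n^A(\theta,k)+H_n^A(\theta',l)\big)+Z .
\end{align*}
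Substituting \eqref{p3} gives
\begin{equation}\label{p4}
K_n^A(\theta,\theta')\le\frac{1+\eta}{1-2\eta}(L_k+L_l)+C\big(H_n^A(\theta,k)+H_n^A(\theta',l)\big)+Z .
\end{equation}

\medskip\noindent
\emph{Step 5: conclusion.} Almost surely, \eqref{p4} holds for all schemes of the family, all rational $\eta\in(0,1/2)$ and all $n,k,l$. On this event no scheme separates $\theta$ and $\theta'$. Otherwise, dividing \eqref{p4} by its left side along the sequences of definition \ref{sep}, we would get
\[
1\le\frac{1+\eta}{1-2\eta}\,\limsup_j\frac{L_{k_j}+L_{l_j}}{K^A_{n_j}(\theta,\theta')},
\]
which is false for small $\eta$. Both $(\theta,X)$ and $(\theta',X)$ belong to $G$ almost surely, so condition 2 forces $\theta=\theta'$ almost surely.

For a Borel set $S\subset\Theta$ let $\Pi(S)=\PP(\theta\in S\mid\F_\infty)$. Then $\EE[\Pi(S)(1-\Pi(S))]$ is the probability that $\theta\in S$ and $\theta'\notin S$, which is zero. Hence $\Pi(S)=1(\theta\in S)$ almost surely, and $\theta$ is measurable with respect to the completion of $\F_\infty$. L\'evy's martingale convergence theorem now gives \eqref{cons}. Applying \eqref{cons} to the indicators of a countable base of $\Theta$ gives the weak convergence of the posterior.
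\end{proof}

\begin{proof}[Proof of corollary \ref{corC}]
1. For each state $i$ take the following scheme. The set is $A=\{i\}$, the forecasts $q^k$ are constant and enumerate the finitely supported distributions with rational masses, and $L_k=2\log k$. Then
\[
K_n^A(\theta,\theta')=N_n(i)\,K\big(P^\theta(i,\cdot),P^{\theta'}(i,\cdot)\big),\qquad
H_n^A(\theta,k)=N_n(i)\,h^2\big(P^\theta(i,\cdot),q^k\big).
\]
Suppose that the two rows differ and $N_n(i)\to\infty$. Choose $q^{k_j}$ and $q^{l_j}$ converging to the two rows in the metric $h$. Then choose $n_j$ with $N_{n_j}(i)\ge j(1+L_{k_j}+L_{l_j})$. Both ratios in \eqref{eqsep} tend to zero, so theorem \ref{main} applies.

2. Taking square roots embeds the probability vectors of length $D$, with the metric $h$, isometrically into the unit sphere of $\mathbb R^D$. So for each $j\ge0$ they have a $2^{-j/2}$-net $V_j$ with $|V_j|\le C_D2^{j(D-1)/2}$. Order each set $S_i$, and take $A=\X$.

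A forecast is specified by an integer $R\ge1$, integers $j_1,\dots,j_R\ge0$ and vectors $v_r\in V_{j_r}$. If the current state $i$ is the $r$-th distinct state of the trajectory, it predicts the vector $v_{\min(r,R)}$ on $S_i$. Give it the length
\[
L=\sum_{r\le R}\big(\log|V_{j_r}|+2\log(j_r+2)\big).
\]
The numbers $e^{-L}$ are summable, because $\sum_{j\ge0}(j+2)^{-2}<1$.

Given $\theta$ and $n$, let $i_1,\dots,i_{R_n}$ be the visited states in the order of their first visits. Take $R=R_n$, $j_r=\lceil\log_2N_n(i_r)\rceil$, and $v_r$ nearest to $P^\theta(i_r,\cdot)$. For this forecast $H_n(\theta,k)\le R_n$ and, for every $\varepsilon>0$,
\[
L_k\le\Big(\frac{D-1}2+\varepsilon\Big)\sum_{r\le R_n}\log N_n(i_r)+C_{D,\varepsilon}R_n .
\]
The same bounds hold for $\theta'$. Taking $\varepsilon$ small gives \eqref{eqsep}.
\end{proof}

\begin{proof}[Proof of corollary \ref{corH}]
For $i,j\ge1$ choose a $2^{-j/(2\alpha)}$-net $V_{ij}\subset\Theta_i$ with $|V_{ij}|\le C_i'\,2^{jd/(2\alpha)}$. Take $A=\X$. To each triple $(i,j,v)$ with $v\in V_{ij}$ assign the forecast $P^v(x_t,\cdot)$ and the length $\log|V_{ij}|+2\log(ij)$. This is a scheme.

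Let $\theta\in\Theta_i$ and $W_n\to\infty$. For large $n$ take $j=\lceil\log_2W_n\rceil$ and the point of $V_{ij}$ nearest to $\theta$. The corresponding forecast satisfies
\[
H_n(\theta,k)\le C_iW_n2^{-j}\le C_i,\qquad L_k\le\Big(\frac d{2\alpha}+o(1)\Big)\log W_n .
\]
The same construction applies to $\theta'$. So the scheme separates $\theta$ and $\theta'$ along every trajectory on which $W_n\to\infty$ and \eqref{thr} holds.
\end{proof}

\section{Proof of theorem \ref{sharp}}

\begin{proof}[Proof of part 1]
Let $G$ be a Borel set of full measure on which \eqref{thrf} holds for every $\theta'\ne\theta$. If $(\theta,\omega)$ and $(\theta',\omega)$ lie in $G$ and $\theta\ne\theta'$, then \eqref{thrf} holds for both orders of the pair. Since
\[
2K_n(\theta,\theta')\ge D_n^f(\theta,\theta')+D_n^f(\theta',\theta),
\]
we get \eqref{thr} with $W_n=n$. The scheme constructed for corollary \ref{corH} separates the pair, and theorem \ref{main} applies.
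\end{proof}

\begin{proof}[Proof of part 2]
\emph{Choice of constants.} By homogeneity there is $\rho\in[0,1)$ with $f(\rho,1)+f(1,\rho)>2\kappa(\rho,1)$. For $\gamma\in(0,1)$ put $z=1-\gamma(1-\rho)$. Let $\xi,\xi'$ be independent, each equal to $\rho/z$ with probability $\gamma$ and to $1/z$ otherwise. Then $\EE\xi=1$ and
\begin{align*}
\EE f(\xi,\xi')&=\frac{\gamma(1-\gamma)}z\big(f(\rho,1)+f(1,\rho)\big),\\
\EE\,\xi\log\xi&=\frac{\gamma\rho\log\rho}z-\log z=\gamma\kappa(\rho,1)+O(\gamma^2).
\end{align*}
Fix $\gamma$ so small that $\EE f(\xi,\xi')>2\EE\,\xi\log\xi$. The positive numbers $I_s=(\EE\xi^{1+s}-1)/s$ tend to $\EE\,\xi\log\xi$ as $s\downarrow0$. So we can choose a small $s>0$, a large integer $N>2d$, and then $c>0$, such that
\begin{equation}\label{const}
\beta:=cI_s<\frac d{2\alpha},\qquad c\Big(1-\frac{2d}N\Big)\EE f(\xi,\xi')>\frac d\alpha .
\end{equation}

\medskip\noindent
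\emph{The model.} For $t\ge1$ put $r_t=t^{-1/(2\alpha)}$ and $\varepsilon_t=\min(1,c/t)$. For $u\in\{0,\dots,N-1\}$ let $\Gamma_{t,u}$ be the set of points of $\mathbb R^d$ with at least one coordinate in $r_t(\mathbb Z+u/N)$. Its complement consists of open cubes of side $r_t$, finitely many of which meet $\Theta$.

Define a probability measure $\pi_t$ on a finite alphabet as follows. With probability $1-\varepsilon_t$ the letter is a blank $*$. Otherwise it is $y=(u,(\xi_v)_v)$. Here $u$ is uniform, $v$ runs over the cubes of $\Gamma_{t,u}$ that meet $\Theta$, and the $\xi_v$ are independent copies of $\xi$. Put $\ell_t(\theta,*)=1$ and
\[
\ell_t(\theta,y)=\cos^2\varphi+\xi_{v(\theta)}\sin^2\varphi,\qquad
\varphi=\frac\pi2\min\Big(1,\frac{2N\operatorname{dist}(\theta,\Gamma_{t,u})}{r_t}\Big),
\]
where $v(\theta)$ is the cube containing $\theta$, and $\ell_t=1$ for $\theta\in\Gamma_{t,u}$. Given $u$, the mean of $\ell_t(\theta,y)$ is one, so $\ell_t(\theta,\cdot)$ is a probability density with respect to $\pi_t$.

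Let the $Y_t$ be independent with these densities, and put $X_0=(0,*)$ and $X_t=(t,Y_t)$. This is a homogeneous Markov chain on a countable set.

\medskip\noindent
\emph{Condition \eqref{hold}.} On each cube, $\sqrt{\ell_t(\theta,y)}$ is the Euclidean norm of $(\cos\varphi,\sqrt{\xi_v}\sin\varphi)$, and it equals one on the boundary of the cube. So it is bounded by $z^{-1/2}$ and is Lipschitz on $\Theta$ with constant $\pi Nz^{-1/2}/r_t$. The squared Hellinger distance between the laws of $Y_t$ under $\theta$ and $\theta'$ is therefore at most
\[
C\varepsilon_t\min\big(1,|\theta-\theta'|/r_t\big)^2\le C\varepsilon_t\big(|\theta-\theta'|/r_t\big)^{2\alpha}\le Cc\,|\theta-\theta'|^{2\alpha}.
\]

\medskip\noindent
\emph{Condition \eqref{thrf}.} Let $\theta\ne\theta'$ and $t>\tau:=\lceil|\theta-\theta'|_\infty^{-2\alpha}\rceil$. Then $r_t<|\theta-\theta'|_\infty$, so the two points never lie in the same cube. Each coordinate of a point is at distance less than $r_t/(2N)$ from $r_t(\mathbb Z+u/N)$ for at most one value of $u$. Hence for at least $N-2d$ values of $u$ both points have $\varphi=\pi/2$. For such $u$ the pair $(\ell_t(\theta,y),\ell_t(\theta',y))$ is distributed as $(\xi,\xi')$. Since $f\ge0$,
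\[
D_n^f(\theta,\theta')\ge\Big(1-\frac{2d}N\Big)\EE f(\xi,\xi')\sum_{\tau<t\le n}\varepsilon_t,\qquad n>\tau .
\]
By \eqref{const}, condition \eqref{thrf} holds for all distinct $\theta,\theta'$ along every trajectory of the chain.

\medskip\noindent
\emph{Impossibility of recovery.} By convexity,
\[
\pi_t\big(\ell_t(\theta,\cdot)^{1+s}\big)\le1+\varepsilon_t(\EE\xi^{1+s}-1)\le e^{s\beta/t}.
\]
This gives the first bound in \eqref{n1}. For $t>\tau$ the variables $\ell_t(\theta,y)$ and $\ell_t(\theta',y)$ are conditionally independent given $u$, with conditional means one. So the second product in \eqref{n1} equals one. Since $2\alpha\beta<d$, lemma \ref{neg} applies with $b=2\alpha$, and $\PP(T(X)=\theta)=0$ for every Borel $T$. For a sequence of estimators, take $T$ equal to its limit wherever the limit exists.
\end{proof}

\begin{proof}[Proof of the claims in example \ref{ex}]
The distance $\Delta_t$ between the means of $Y_t$ under $\theta$ and $\theta'$ satisfies
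\[
\Delta_t^2=2a^2\big(1-\cos t(\theta-\theta')\big)/t\le a^2t\,|\theta-\theta'|^2 .
\]
The squared Hellinger distance is at most $\Delta_t^2/4$. So corollary \ref{corH} can be used with $d=\alpha=1$ and $W_n=n(n+1)/2$.

For two normal laws with identity covariance and means at distance $\Delta$, we have $K=\EE\,\kappa(1,e^{\Delta\zeta-\Delta^2/2})$, where $\zeta$ is a standard normal variable. Since $\kappa(1,1+x)\sim x^2/2$, Fatou's lemma gives $K\ge(1/2-o(1))\Delta^2$ as $\Delta\to0$. For $\theta\ne\theta'$ we have $\sum_{t\le n}\Delta_t^2=2a^2\log n+O(1)$. Therefore $\liminf_nK_n/\log W_n\ge a^2/2$, and \eqref{thr} holds when $a^2>2$.

Now let $a^2<2$, and let $\pi_t$ be the standard normal law on $\mathbb R^2$. The factors of the two products in \eqref{n1} are
\[
\exp\frac{s(1+s)a^2}{2t}\qquad\text{and}\qquad\exp\frac{a^2\cos t(\theta-\theta')}t .
\]
Take $b=1$, and $s$ so small that $\beta=(1+s)a^2/2<1$. Summation by parts gives
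\[
\Big|\sum_{\tau<t\le n}\frac{\cos t(\theta-\theta')}t\Big|\le\frac1{\tau\,|\sin((\theta-\theta')/2)|}\le\pi .
\]
So \eqref{n1} holds, and by lemma \ref{neg} no estimator is consistent.
\end{proof}

\end{document}
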